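# Optimal Robust Subsidies for an Agent of Unknown Irrationality in Principal-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal pays subsidies to an agent acting in a Markov decision process, and the agent may follow any policy whose value is within $\epsilon$ of its optimum. For known $\epsilon$, Hu and Tao (2026) reduced the design of optimal subsidies to a one-dimensional problem. They left unknown $\epsilon$ open. We prove that a one-dimensional reduction holds for all $\epsilon$ simultaneously. We construct a one-parameter family of history-dependent schemes such that every scheme is matched or beaten, at every $\epsilon$, by a single member of the family. This holds for both the principal's payoff and social welfare, and it determines exactly which combinations of guarantees the principal can obtain.

Without a prior on $\epsilon$, we derive an exact formula for the minimax regret, which is at most a quarter of the surplus at stake. With a finitely supported prior, we give a fully polynomial-time approximation scheme. Memory, which has no value when $\epsilon$ is known, becomes essential. Even with horizon three and two equally likely tolerances, Markovian schemes can lose a factor linear in the number of states, and the best one is NP-hard to approximate within $|\mathcal S|^{1-\gamma}$ for every $\gamma\in(0,1)$.

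## 1 Introduction

A government that funds a long project, or a platform that rewards an automated agent, cannot count on the recipient to optimize exactly. Hu & Tao (2026) model this in a Markov decision process (MDP) by a *globally $\epsilon$-incentive-compatible* ($\epsilon$-IC) agent, who may give up as much as $\epsilon$ of its expected reward in whatever way harms the principal most. Their main theorem finds the best subsidy scheme by maximizing a concave function of one variable. The scheme is tuned to the tolerance $\epsilon$, which the principal seldom knows.

A wrong guess can be costly. Suppose the agent first either quits or invests at a cost of $100$. After investing, it either delivers a product worth $101$ to the principal or discards it. For tolerance $1/4$, the scheme of Hu & Tao pays $50$ for investing and $50.5$ for delivering. If the true tolerance is $\epsilon$, this guarantees the principal $\frac12-\min\{\epsilon,50.5\}$, which falls as low as $-50$. Paying all $100.5$ on delivery guarantees $\max\{\frac12-\epsilon,0\}$, which is never worse.

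In this example it is enough to postpone the payment. With random transitions, a postponed payment must be divided among many possible futures, and agents with different tolerances deviate in different places. One might expect each tolerance to call for its own division. This leads to the question:

> *Which subsidy schemes should a principal consider when she does not know how irrational the agent is?*

**Our Contributions** We evaluate a scheme by its *guarantee curve*, the principal's worst-case payoff as a function of $\epsilon$. Theorem 4.1 shows that every scheme is dominated along the whole curve by a *ratchet scheme*, which is specified by one number, and it gives that scheme's curve explicitly. Every monotone design criterion therefore reduces to a one-dimensional problem. Evaluating the curve at a single point recovers the optimal value found by Hu & Tao. Proposition 4.2 shows that no interior member of the family can be dropped, and that a collection of guarantees is attainable whenever every two of them are.

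We then choose the parameter. Theorem 4.3 gives the exact minimax regret over all tolerances. Theorem 4.4 gives a multiplicative approximation scheme for a prior. Proposition 4.5 shows that logarithmically many bits of memory approximate the entire curve.

Section 5 shows that memory cannot be dispensed with: Markovian schemes can be far from optimal and are hard to optimize. Throughout, the rewards and transitions are known.

**Related work** The closest work is Hu & Tao (2026). We adopt their model and their idea of dualizing the agent's IC constraint. Robustness to approximate best responses with a given tolerance has also been studied for Stackelberg games (Gan et al., 2023), hidden-action contracts (Bacchiocchi et al., 2025) and general principal-agent problems (Lin & Chen, 2024). Wu et al. (2025) study reward design in MDPs under modeling errors, and Bernasconi et al. (2024) study minimax-regret contracts under uncertain costs. To our knowledge, the guarantees attainable at several tolerances at once have not been characterized before. Our proofs draw on two other lines of work.

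*Deferred payments.* Promised utility as a state variable goes back to Spear & Srivastava (1987). Bollini et al. (2024) use it for a rational agent with hidden actions in an MDP, where they also prove Markovian contracts suboptimal and hard to optimize. Ratcheting and backloaded pay are classical (Harris & Holmström, 1982; Ray, 2002). The nearest analogue of our construction is the max-plus martingale of El Karoui & Meziou (2008); see also Bank & El Karoui (2004). It is built from a running maximum of indices and is optimal for all convex criteria at once. We adapt that idea to an agent who controls the process.

*Hardness of pricing.* Our reduction embeds unit-demand pricing in subsidy design. Its combinatorial part follows the graph-product and semi-induced-matching approach of Chalermsook et al. (2013).

## 2 Problem Formulation

**The Model** An instance has finite state and action sets $\mathcal S$ and $\mathcal A$, steps $h=0,\dots,H-1$, a transition kernel $P(s'|s,a,h)$ and an initial state $\hat s$. The principal and the agent have real rewards $r_P(s,a,h)$ and $r_A(s,a,h)$. In examples the available actions depend on the state, which can be arranged by duplicating actions.

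**Subsidy Schemes and Policies** A history is a sequence $\tau=(s_0,a_0,\dots,s_h)$ with $s_0=\hat s$. The principal commits to a scheme that pays $\Delta r(\tau,a)\ge0$ when action $a$ is taken after $\tau$. The scheme is *Markovian* if it depends on $\tau$ only through $(s_h,h)$. The agent's policy $\pi$ maps histories to distributions over actions.

**Values** Let $V_P^\pi$ and $V_A^\pi$ be the expected total rewards before subsidies, and let $T^\pi$ be the expected total subsidy under the scheme at hand. Welfare is $V_{\rm sw}^\pi=V_P^\pi+V_A^\pi$, with maximum $V^*_{\rm sw}$. The agent's optimal value and the *shortfall* of $\pi$ are
$$\overline V_A^{\Delta r}=\max_\pi\,(V_A^\pi+T^\pi),\qquad R^\pi=\overline V_A^{\Delta r}-V_A^\pi-T^\pi .$$
A policy is $\epsilon$-IC if $R^\pi\le\epsilon$. Policies are equivalent to lotteries over the finitely many deterministic policies, so the vectors $(V_P^\pi,V_A^\pi,T^\pi)$ form a polytope. Under a Markovian scheme, Markovian policies already generate this polytope.

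**Optimization Objective** For $\epsilon>0$, the guarantee curve and the welfare curve of a scheme are
$$G_{\Delta r}(\epsilon)=\min_{\pi:\,R^\pi\le\epsilon}(V_P^\pi-T^\pi),\qquad W_{\Delta r}(\epsilon)=\min_{\pi:\,R^\pi\le\epsilon}V_{\rm sw}^\pi .$$
A principal who knows $\epsilon$ obtains $\mathrm{OPT}(\epsilon)=\sup_{\Delta r}G_{\Delta r}(\epsilon)$. Our principal maximizes $\Phi(G_{\Delta r})$ for an arbitrary *monotone* criterion $\Phi$, meaning that $G\le G'$ pointwise implies $\Phi(G)\le\Phi(G')$. One example is the expectation of $G(\epsilon)$ under a prior. Another is the negative of the regret
$$\mathrm{Reg}(\Delta r)=\sup_{\epsilon>0}\big(\mathrm{OPT}(\epsilon)-G_{\Delta r}(\epsilon)\big).$$

## 3 Warm-up: A Known Tolerance

Let $V^*_{\rm sw}(s,h)$ and $Q^*_{\rm sw}(s,a,h)$ be the optimal value functions for the reward $r_P+r_A$. The *welfare loss* of an action is
$$\ell(s,a,h)=V^*_{\rm sw}(s,h)-Q^*_{\rm sw}(s,a,h)\ge0.$$
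By telescoping, the expected total loss of $\pi$ is $L^\pi=V^*_{\rm sw}-V^\pi_{\rm sw}$. Fix a deterministic Markovian policy $\pi_{\rm sw}$ that takes an action of zero loss at every $(s,h)$.

For $\theta\ge0$, let $U_\theta(s,h)$ and $Q_\theta(s,a,h)$ be the optimal value functions for the reward $r_A+\theta\ell$, with $U_\theta(\cdot,H)=0$. Each is a maximum of finitely many nondecreasing affine functions of $\theta$. At the initial state we write
$$U_\theta=\max_\pi\,(V_A^\pi+\theta L^\pi).$$
Thus $U_0$ is the agent's optimal value without subsidies, and $U_1=V^*_{\rm sw}-b$, where $b=\min_\pi V_P^\pi$ is what the principal secures by paying nothing. We call
$$\Gamma=U_1-U_0=(V^*_{\rm sw}-U_0)-b$$
the *surplus at stake*.

After the substitution $\theta=1-x$, the value formula in Theorem 4.1 of Hu & Tao (2026) reads
$$\mathrm{OPT}(\epsilon)=\max_{0<\theta\le1}f_\epsilon(\theta),\qquad f_\epsilon(\theta)=V^*_{\rm sw}-U_\theta-\Big(\frac1\theta-1\Big)\epsilon. \tag{3.1}$$
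The function $f_\epsilon$ is strictly concave and tends to $-\infty$ at $0$, so it has a unique maximizer $\theta_\epsilon$. We will obtain (3.1) as a special case. We begin by applying duality to an arbitrary scheme.

**Lemma 3.1.** *For a scheme $\Delta r$, put $u=\overline V_A^{\Delta r}$ and $M_\theta=\max_\pi(V_A^\pi+T^\pi+\theta L^\pi)$. For all $\epsilon>0$,*
$$G_{\Delta r}(\epsilon)=\max_{0<\theta\le1}\Big\{V^*_{\rm sw}-u+\epsilon-\frac{\epsilon+M_\theta-u}{\theta}\Big\},\qquad W_{\Delta r}(\epsilon)=V^*_{\rm sw}-\inf_{\theta>0}\frac{\epsilon+M_\theta-u}{\theta}.$$
*Moreover,*
$$M_\theta\ge\max\{u,U_\theta\}\qquad\text{for all }\theta\ge0. \tag{3.2}$$

*Proof.* Let $K$ be any polytope of pairs $(L,R)$ that contains a point with $R=0$, and let $\varphi(\theta)=\max_K(\theta L-R)$. Linear programming duality, with $\theta=1/(1+\alpha)$, gives
$$\min_{K,\,R\le\epsilon}(R-L)=\max_{\alpha\ge0}\min_K\big((1+\alpha)R-L-\alpha\epsilon\big)=\max_{0<\theta\le1}\Big\{\epsilon-\frac{\epsilon+\varphi(\theta)}\theta\Big\}. \tag{3.3}$$
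Similarly, with $\theta=1/\alpha$ and continuity at $\alpha=0$,
$$\max_{K,\,R\le\epsilon}L=\min_{\alpha\ge0}\max_K\big(L-\alpha R+\alpha\epsilon\big)=\inf_{\theta>0}\frac{\epsilon+\varphi(\theta)}\theta .$$
Take $K=\{(L^\pi,R^\pi)\}$, for which $\varphi(\theta)=M_\theta-u$. The principal's payoff is $V^*_{\rm sw}-u+R^\pi-L^\pi$ and welfare is $V^*_{\rm sw}-L^\pi$, so both formulas follow. Finally, $L^\pi\ge0$ gives $M_\theta\ge u$, and $T^\pi\ge0$ gives $M_\theta\ge U_\theta$. $\square$

For a known tolerance, it suffices to have $u=U_{\theta_\epsilon}$ and equality in (3.2) at the single point $\theta_\epsilon$. We next achieve equality at every $\theta$ with one scheme.

## 4 Optimal Policies for an Unknown Tolerance

### 4.1 Optimal Subsidy Scheme

The scheme keeps track of a promise, which is the continuation value the agent receives if it keeps following $\pi_{\rm sw}$. It divides this promise among the possible next states by giving all of them the same index $\theta'$.

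**Definition 4.1** (Ratchet scheme). *For $u\ge U_0$, the scheme $\Delta r_u$ starts with promise $u$. At $(s,h)$ with promise $w\ge U_0(s,h)$, let $a^*=\pi_{\rm sw}(s,h)$ and*
$$q(\theta)=Q_\theta(s,a^*,h)=r_A(s,a^*,h)+\sum_{s'}P(s'|s,a^*,h)\,U_\theta(s',h+1).$$

1. *If the agent takes an action other than $a^*$, pay nothing, now or later.*
2. *If it takes $a^*$ and $q$ is not constant on $[0,\infty)$, pay nothing and let $\theta'$ be the largest solution of $q(\theta')=w$.*
3. *If it takes $a^*$ and $q$ is constant, pay $w-q(0)$ and let $\theta'=0$.*

*In cases 2 and 3, the promise at the next state $s'$ is $U_{\theta'}(s',h+1)$.*

The scheme is well defined. We have $q(0)\le U_0(s,h)\le w$, so payments are nonnegative. A nonconstant $q$ is continuous and tends to infinity, so $\theta'$ exists. Each new promise is at least $U_0(s',h+1)$.

Money changes hands only when no further welfare can be lost. Until then the index can only rise, because a promise $w=U_\theta(s,h)$ satisfies $q(\theta)\le w$.

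Write $x^+=\max\{x,0\}$ and define
$$g(u,\epsilon)=\max_{0<\theta\le1}\Big\{V^*_{\rm sw}-u+\epsilon-\frac{\epsilon+(U_\theta-u)^+}{\theta}\Big\}. \tag{4.1}$$

**Theorem 4.1.** *The following hold in every instance.*

1. *For each $u\ge U_0$, the ratchet scheme $\Delta r_u$ gives the agent optimal value $u$ and has guarantee curve $g(u,\cdot)$.*
2. *Let $\Delta r$ be any scheme, Markovian or not, and let $u=\overline V_A^{\Delta r}$. Then $u\ge U_0$, and*
$$G_{\Delta r}(\epsilon)\le G_{\Delta r_u}(\epsilon)\quad\text{and}\quad W_{\Delta r}(\epsilon)\le W_{\Delta r_u}(\epsilon)\qquad\text{for all }\epsilon>0 .$$
3. *For every monotone criterion $\Phi$,*
$$\sup_{\Delta r}\Phi(G_{\Delta r})=\sup_{u\in[U_0,U_1]}\Phi\big(g(u,\cdot)\big).$$

*Proof.* Fix $\theta\ge0$. Suppose the agent has followed $\pi_{\rm sw}$ so far and is at $(s,h)$ with promise $w$. Let $Y_\theta(s,h,w)$ be the largest expected sum of $r_A+\theta\ell$ and ratchet payments that it can collect from then on. We prove by backward induction that
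$$Y_\theta(s,h,w)=\max\{w,U_\theta(s,h)\}. \tag{4.2}$$
At $h=H$ every promise is zero, and both sides vanish.

Let $h<H$. An action $a\ne a^*$ ends all payments, so its value is $Q_\theta(s,a,h)$. The action $a^*$ has zero loss. In both cases 2 and 3 its payment is $t=w-q(\theta')$. By the induction hypothesis, its value is
$$t+r_A(s,a^*,h)+\sum_{s'}P(s'|s,a^*,h)\max\{U_{\theta'}(s',h+1),\,U_\theta(s',h+1)\}.$$
All the functions $U_\cdot(s',h+1)$ are nondecreasing, and $\theta'$ does not depend on $s'$. Hence every maximum in the sum is attained at the same index $\max\{\theta',\theta\}$. The value of $a^*$ is therefore
$$t+q(\max\{\theta',\theta\})=\max\{w,\;t+q(\theta)\}.$$
In case 2 we have $t=0$. In case 3 we have $t+q(\theta)=w\ge q(\theta)$. In either case the value of $a^*$ is $\max\{w,Q_\theta(s,a^*,h)\}$. Maximizing over all actions proves (4.2).

At the initial state, (4.2) says that $\Delta r_u$ satisfies
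$$M_\theta=\max\{u,U_\theta\}\qquad\text{for every }\theta\ge0.$$
Taking $\theta=0$ shows that the agent's optimal value is $u$. Lemma 3.1 then gives the curve (4.1), which proves part 1.

For part 2, nonnegativity of subsidies gives $u\ge U_0$. Both formulas in Lemma 3.1 are nonincreasing in each $M_\theta$. By (3.2), the ratchet minimizes every $M_\theta$ among the schemes with optimal agent value $u$.

For part 3, observe that $g(u,\epsilon)=V^*_{\rm sw}-u$ when $u\ge U_1$. Thus $u=U_1$ dominates all larger values, and the claim follows from parts 1 and 2. $\square$

**Remark** Taking $\theta=1$ in (4.1) gives
$$g(u,\epsilon)\ge b\qquad\text{for all }u\in[U_0,U_1]\text{ and }\epsilon>0. \tag{4.3}$$
However badly the principal misjudges the agent, these schemes never put her below her worst case without subsidies. Also, part 2 preserves the agent's optimal value. It therefore applies when the tolerance depends on that value, as for an agent who accepts an unknown fraction of its optimum.

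### 4.2 Attainable Guarantees

The next proposition describes the family. Its proof is in Appendix A.1.

**Proposition 4.2.**

*(a) For $u\ge U_0$ and $\epsilon>0$,*
$$g(u,\epsilon)=\min_{p\in[0,1],\,\pi}\Big\{(1-p)(V^*_{\rm sw}-u)+pV_P^\pi\ :\ p\,(u-V_A^\pi)\le\epsilon\Big\}. \tag{4.4}$$

*(b) The function $g(\cdot,\epsilon)$ is continuous and quasi-concave on $[U_0,U_1]$. Its maximum is $f_\epsilon(\theta_\epsilon)=\mathrm{OPT}(\epsilon)$, attained at $u=U_{\theta_\epsilon}$. If $\theta_\epsilon<1$, this one ratchet dominates, at all tolerances, every scheme that is optimal for $\epsilon$.*

*(c) Every $u\in(U_0,U_1)$ is the unique maximizer of $g(\cdot,\epsilon)$ for some $\epsilon>0$.*

*(d) Any collection of requirements of the form $G_{\Delta r}(\epsilon_j)\ge t_j$ can be met by one scheme if and only if each subcollection of size at most two can.*

Formula (4.4) is also the guarantee of a principal who could inspect the agent's entire contingent plan and pay the bonus $u-V_A^{\pi_{\rm sw}}$ only when the plan is $\pi_{\rm sw}$. The ratchet does equally well while observing a single trajectory.

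### 4.3 Choosing the Promise

We first consider a principal with no information about $\epsilon$.

**Theorem 4.3** (Minimax regret). *The smallest regret of any scheme is*
$$\rho^*=\max_{0\le\theta\le1}(1-\theta)(U_\theta-U_0),$$
*and the ratchet with $u=U_0+\rho^*$ attains it. Moreover, $\rho^*\le\Gamma/4$, and the constant $1/4$ is best possible.*

The proof is in Appendix A.2. By comparison, the scheme tuned to $\epsilon=1/4$ in the introduction has regret at least $50$, although $\Gamma=1$ there.

Next, suppose the tolerance is $\epsilon_j>0$ with probability $\omega_j>0$, for finitely many $j$. We measure a scheme by its expected gain $\sum_j\omega_j\,(G_{\Delta r}(\epsilon_j)-b)$. When $b\ge0$, approximating this gain also approximates the expected guarantee within the same factor.

**Theorem 4.4** (A prior on the tolerance). *Given a rational instance, a rational finitely supported prior and $\delta\in(0,1)$, one can find a ratchet scheme whose expected gain is at least $1-\delta$ times the optimum over all schemes. The running time is polynomial in the input length and $1/\delta$. The scheme's payments along any history are computable exactly in polynomial time.*

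A ratchet stores one number. Rounding that number costs little, uniformly in $\epsilon$. Let $D$ be the largest expected remaining welfare loss, over all policies and all starting pairs $(s,h)$.

**Proposition 4.5** (Finite memory). *For every $u\ge U_0$ and $\delta>0$, some scheme with $O(\log(2+HD/\delta))$ bits of memory guarantees at least $g(u,\epsilon)-\delta$ for all $\epsilon>0$.*

These two results are proved in Appendices A.3 and A.4.

## 5 Markovian Subsidy Schemes

When $\epsilon$ is known, Hu & Tao (2026) show that a Markovian scheme is optimal and can be found efficiently. Both conclusions fail once $\epsilon$ can take two values. The results below hold with $H=3$, $r_P\in\{0,1\}$, $r_A\in[-1,0]$, $b=0$, and a uniform prior on two positive tolerances.

**Proposition 5.1.** *There are instances with arbitrarily many states in which a ratchet scheme has a positive expected guarantee that is at least $(|\mathcal S|-3)/8$ times that of every Markovian scheme. In these instances, every Markovian scheme has regret at least $(1/2-o(1))\Gamma$.*

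**Theorem 5.2.** *For every fixed $\gamma\in(0,1)$, it is NP-hard to find a Markovian scheme whose expected guarantee is within a factor $|\mathcal S|^{1-\gamma}$ of the best Markovian scheme's.*

The obstacle is that a very tolerant agent can collect early payments and then walk away, so payments must come late. A late Markovian payment cannot depend on the cost that the agent incurred earlier. It therefore acts like one price posted to many different buyers. The proofs are in Appendix A.5.

## 6 Conclusion

Robust subsidy design for a globally $\epsilon$-IC agent remains one-dimensional when $\epsilon$ is unknown. The principal only has to choose the agent's optimal value, and a ratchet scheme then gives the best possible protection at every tolerance. Unknown agent rewards remain open, as does the complexity of optimizing exactly for a prior.

## References

- F. Bacchiocchi, J. Gan, M. Castiglioni, A. Marchesi, N. Gatti. Contract design under approximate best responses. arXiv:2502.15523, 2025.
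- P. Bank, N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. *Annals of Probability*, 2004.
- M. Bernasconi, M. Castiglioni, A. Marchesi. Regret-minimizing contracts: Agency under uncertainty. arXiv:2402.13156, 2024.
- M. Bollini, F. Bacchiocchi, M. Castiglioni, A. Marchesi, N. Gatti. Contracting with a reinforcement learning agent by playing trick or treat. arXiv:2410.13520, 2024.
- P. Chalermsook, B. Laekhanukit, D. Nanongkai. Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more. *SODA*, 2013.
- N. El Karoui, A. Meziou. Max-plus decomposition of supermartingales and convex order. Application to American options and portfolio insurance. *Annals of Probability* 36(2), 2008.
- J. Gan, M. Han, J. Wu, H. Xu. Robust Stackelberg equilibria. *EC*, 2023.
- M. Harris, B. Holmström. A theory of wage dynamics. *Review of Economic Studies*, 1982.
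- B. Hu, Y. Tao. Optimal robust subsidy policies for irrational agent in principal-agent MDPs. *ICLR*, 2026.
- T. Lin, Y. Chen. Generalized principal-agent problem with a learning agent. arXiv:2402.09721, 2024.
- D. Ray. The time structure of self-enforcing agreements. *Econometrica*, 2002.
- S. Spear, S. Srivastava. On repeated moral hazard with discounting. *Review of Economic Studies*, 1987.
- S. Wu, H. Ma, J. Fu, S. Han. Robust reward design for Markov decision processes. *Journal of Artificial Intelligence Research*, 2025.
- D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.

## A Appendix

### A.1 Proof of Proposition 4.2

**(a)** Apply (3.3) to the polytope
$$K=\{p\,(L^\pi,\,u-V_A^\pi):p\in[0,1],\ \pi\text{ a policy}\}.$$
It contains the origin and has $\varphi(\theta)=(U_\theta-u)^+$. At the point given by $(p,\pi)$,
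$$V^*_{\rm sw}-u+R-L=(1-p)(V^*_{\rm sw}-u)+pV_P^\pi.$$
Thus (4.4) equals (4.1).

**(b)** Rearranging (4.1) gives
$$g(u,\epsilon)=\max_{0<\theta\le1}\Big\{f_\epsilon(\theta)-(u-U_\theta)^+-\Big(\frac1\theta-1\Big)(U_\theta-u)^+\Big\}. \tag{A.1}$$
So $g(u,\epsilon)\le f_\epsilon(\theta_\epsilon)$, with equality at $u=U_{\theta_\epsilon}$. By Theorem 4.1, this maximum is $\mathrm{OPT}(\epsilon)$.

Equality requires $\theta=\theta_\epsilon$ and that both subtracted terms vanish. If $\theta_\epsilon<1$, this forces $u=U_{\theta_\epsilon}$. Every scheme that is optimal for $\epsilon$ then has this optimal agent value, and Theorem 4.1(2) gives the domination.

For $u\in[U_0,U_1]$, the expression in braces in (4.1) is at most $V^*_{\rm sw}-U_0+\epsilon-\epsilon/\theta$. By (4.3), the maximum can be restricted to the compact interval $\theta\in[\epsilon/(\epsilon+\Gamma),1]$. This proves continuity in $u$.

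For quasi-concavity, fix a level $t$. The set $J=\{\theta\in(0,1]:f_\epsilon(\theta)\ge t\}$ is an interval. By (A.1), the set $\{u\in[U_0,U_1]:g(u,\epsilon)\ge t\}$ is a union of intervals $I_\theta$ over $\theta\in J$, where $I_\theta$ contains $U_\theta$. The connected set $\{U_\theta:\theta\in J\}$ lies in this union and meets every $I_\theta$. Hence the union is an interval.

**(c)** Choose $\theta\in(0,1)$ with $U_\theta=u$, and let $\lambda$ be a subgradient of the convex function $U_\cdot$ at $\theta$. Then $\lambda\ge(u-U_0)/\theta>0$. For $\epsilon=\lambda\theta^2$, the function $f_\epsilon$ has supergradient $-\lambda+\epsilon/\theta^2=0$ at $\theta$. So $\theta_\epsilon=\theta<1$, and the uniqueness shown in (b) applies.

**(d)** By (b), the values $u\in[U_0,U_1]$ that meet a given requirement form a compact interval. By Theorem 4.1, a collection of requirements can be met exactly when its intervals have a common point. Nonempty compact intervals that intersect pairwise have a common point. $\square$

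### A.2 Proof of Theorem 4.3

**Upper bound** Let $u=U_0+\rho^*$, fix $\epsilon>0$, and use $\theta=\theta_\epsilon$ in (A.1). At most one of the two subtracted terms is nonzero. The first is at most $u-U_0=\rho^*$. If the second is nonzero, it equals
$$\frac{(1-\theta)(U_\theta-U_0)-(1-\theta)\rho^*}{\theta}\le\frac{\rho^*-(1-\theta)\rho^*}{\theta}=\rho^*.$$
Hence $g(u,\epsilon)\ge\mathrm{OPT}(\epsilon)-\rho^*$.

**Lower bound** Suppose a scheme has optimal agent value $u$ and regret $\rho$. By Theorem 4.1 and Proposition 4.2(b),
$$\rho\ge f_\epsilon(\theta)-g(u,\epsilon)\qquad\text{for all }\epsilon>0,\ \theta\in(0,1].$$
Taking $p=0$ in (4.4) gives $g(u,\epsilon)\le V^*_{\rm sw}-u$. With $\theta=\sqrt\epsilon$ and $\epsilon\downarrow0$, we obtain $u\le U_0+\rho$. In particular, $\rho\ge0$.

Now fix $\theta\in(0,1)$ and a policy $\pi$ with $V_A^\pi+\theta L^\pi=U_\theta$. Note that $u-V_A^\pi\ge0$. For every $\epsilon>u-V_A^\pi$, the choice $p=1$ is feasible in (4.4), so
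$$g(u,\epsilon)\le V_P^\pi=V^*_{\rm sw}-L^\pi-V_A^\pi.$$
Letting $\epsilon\downarrow u-V_A^\pi$ yields
$$\rho\ge(1-\theta)L^\pi-\frac{1-\theta}\theta(u-V_A^\pi)=\frac{1-\theta}\theta(U_\theta-u)\ge\frac{1-\theta}\theta(U_\theta-U_0-\rho).$$
This rearranges to $\rho\ge(1-\theta)(U_\theta-U_0)$. Therefore $\rho\ge\rho^*$.

**The constant** Convexity gives $U_\theta-U_0\le\theta\Gamma$, so $\rho^*\le\Gamma/4$. For equality, take $H=1$ and two actions with $(r_P,r_A)$ equal to $(1,0)$ and $(0,0)$. Then $U_\theta=\theta$. $\square$

### A.3 Proof of Theorem 4.4

**Evaluation** In (4.4), replace $(p,\pi)$ by $p$ and the occupancy measure of $\pi$ scaled by $p$. The result is a linear program with $O(|\mathcal S||\mathcal A|H)$ variables and constraints. So $g$ can be evaluated exactly in polynomial time.

**Search** Put $z=U_1-u\in[0,\Gamma]$, and let $B(z)$ be the expected gain of $\Delta r_u$. By Theorem 4.1 and continuity, the optimum over all schemes is $B(z^*)$ for some $z^*\in[0,\Gamma]$. Formula (4.4) gives
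$$g(u,\epsilon)-b=\min_{p,\pi}\big\{(1-p)z+p(V_P^\pi-b):\ p\,(U_1-z-V_A^\pi)\le\epsilon\big\}.$$
Both terms in the objective are nonnegative. Replacing $z$ by $cz$, with $c\in[0,1]$, shrinks the feasible set and leaves each objective value at least $c$ times as large. Also $p=0$ is always feasible. Hence
$$B(cz)\ge cB(z),\qquad 0\le B(z)\le z. \tag{A.2}$$

We claim that $B(z^*)$ is either $0$ or at least $2^{-\beta}$, where $\beta$ is a fixed polynomial in the input length. The function $U_\theta$ is the maximum of $V_A^\pi+\theta L^\pi$ over deterministic Markovian policies, and these coefficients have polynomial length. So it is affine on some interval $[\theta_0,1]$ with $0<\theta_0<1$, where $\theta_0$ and the slope $\lambda$ have polynomial length. On this interval,
$$f_\epsilon(\theta)-b=(1-\theta)(\lambda-\epsilon/\theta).$$
If $\lambda\le\epsilon_j$ for all $j$, concavity gives $\mathrm{OPT}(\epsilon_j)=b$ for all $j$, and $B(z^*)=0$. Otherwise choose $j$ with $\epsilon_j<\lambda$ and put $\theta=\max\{\theta_0,(1+\epsilon_j/\lambda)/2\}$. By (A.1) and (4.3), the promise $u=U_\theta$ has expected gain at least $\omega_j(1-\theta)(\lambda-\epsilon_j/\theta)$. This is a positive rational of polynomial length, which proves the claim.

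We may assume that $1/\delta$ is an integer. Evaluate $B$ at $z=\Gamma(1-\delta)^i$ for $i=0,1,\dots$, up to and including the first point with $z\le2^{-\beta}$, and return the best point. There are polynomially many points. If $B(z^*)=0$, all of them are optimal. Otherwise $z^*\ge2^{-\beta}$, so some point lies in $[(1-\delta)z^*,z^*]$. By (A.2), its gain is at least $(1-\delta)B(z^*)$.

**Execution** To find $\theta'$ in Definition 4.1, maximize $\theta\ge0$ over $\theta$ and variables $X(\tilde s,k)$, $h<k\le H$, subject to $X(\cdot,H)=0$ and
$$X(\tilde s,k)\ge(r_A+\theta\ell)(\tilde s,a,k)+\sum_{s'}P(s'|\tilde s,a,k)X(s',k+1)\qquad\text{for all }\tilde s,\ a,\ h<k<H,$$
$$r_A(s,a^*,h)+\sum_{s'}P(s'|s,a^*,h)X(s',h+1)\le w.$$
For fixed $\theta$, the least solution of the first family of constraints is $U_\theta$. So $\theta$ is feasible exactly when $q(\theta)\le w$. This linear program is unbounded in case 3 and returns $\theta'$ in case 2.

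In case 2, $\theta'$ solves $q(\theta')=w$ on an affine piece of positive slope. The next promise is therefore an affine function of $w$ whose coefficients have length polynomial in that of the instance. In case 3, the next promise does not depend on $w$. Bit lengths thus grow by a polynomial additive amount per step. $\square$

### A.4 Proof of Proposition 4.5

Let $n=\max\{1,\lceil(H+1)D/\delta\rceil\}$, $\Theta=\{0,1/n,\dots,1\}$ and $\eta=D/n$. Replace cases 2 and 3 of Definition 4.1 by one rule: let $\theta'$ be the largest element of $\Theta$ with $q(\theta')\le w$, and pay $w-q(\theta')$. This scheme remembers either its last index or the fact that the agent has deviated, so it needs $n+2$ memory values. The functions $U_\theta$ and $Q_\theta$ are $D$-Lipschitz in $\theta$. Hence the payment is at most $\eta$ whenever $\theta'<1$.

Define $Y_\theta$ for this scheme as in the proof of Theorem 4.1. We claim that for $\theta\in\Theta$:

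- (i) if $U_\theta(s,h)\le w$, then $Y_\theta(s,h,w)=w$;
- (ii) if $U_\theta(s,h)\ge w$, then $Y_\theta(s,h,w)\le U_\theta(s,h)+(H-h)\eta$.

Both statements hold at $h=H$. For $h<H$, every action other than $a^*$ has value at most $U_\theta(s,h)$. If $\theta\le\theta'$, then (i) applies at every successor, and $a^*$ has value $w$. If $\theta>\theta'$, then (ii) applies at every successor and the payment is at most $\eta$, so $a^*$ has value at most $q(\theta)+(H-h)\eta$. This proves (ii). Under the hypothesis of (i) we have $q(\theta)\le w$, hence $\theta\le\theta'$, and (i) follows.

Start the scheme with promise $u'=u+\delta$. By (i) at $\theta=0$, the agent's optimal value is $u'$. For $\theta\in(0,1]$, round $\theta$ up to $\Theta$. Since $M_\theta$ is nondecreasing in $\theta$, we obtain
$$M_\theta\le\max\{u',\,U_\theta+(H+1)\eta\}\le u'+(U_\theta-u)^+.$$
Lemma 3.1 now gives the guarantee $g(u,\epsilon)-\delta$ for all $\epsilon>0$. $\square$

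### A.5 Proofs for Section 5

**Construction** Take $N$ *projects*, a finite set $O$ of *outlets*, and nonempty subsets $O_1,\dots,O_N$ of $O$. Put $m_i=(2N)^{-i}$ and $\kappa=1/\sum_i m_i^{-1}$. The states are $\hat s$, the projects, the outlets and one idle state. Rewards not mentioned below are zero.

- At step 0, the process moves to project $i$ with probability $\kappa/m_i$.
- At step 1, the agent either quits, moving to the idle state, or invests in an outlet $o\in O_i$, receiving $r_A=m_i-1$ and moving to $o$.
- At step 2, an agent at an outlet either delivers, giving $r_P=1$, or discards.

Here $V^*_{\rm sw}=N\kappa\le1$ and $b=0$. The two tolerances are $\kappa/4$ and $2$. The *score* of a scheme is $Z=G_{\Delta r}(\kappa/4)+G_{\Delta r}(2)$, which is twice its expected guarantee.

A *ladder* is a sequence $(i_1,o_1),\dots,(i_r,o_r)$ with $i_1<\dots<i_r$ such that $o_a\in O_{i_a}$ for every $a$, and $o_{a'}\notin O_{i_a}$ whenever $a'>a$. It is a semi-induced matching for the given order of the projects.

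**Lemma A.1.** *If a Markovian scheme has score $Z$, there is a ladder of length at least $Z/\kappa-1$. It can be computed from the scheme in polynomial time.*

*Proof.* Let $\sigma$ be a deterministic Markovian policy that is optimal for the subsidized agent at every state. Let $\sigma'$ agree with $\sigma$, except that it always discards.

If $\overline V_A^{\Delta r}>V^*_{\rm sw}$, the principal's payoff under $\sigma$ is negative. Then $Z<0$, and the empty ladder suffices. Otherwise $\overline V_A^{\Delta r}\le1$. Every policy gives the agent at least $-1$, so $\sigma'$ is $2$-IC. Thus $Z$ is at most the sum of the principal's payoffs under $\sigma$ and $\sigma'$.

Let $y_o$ be one minus the largest subsidy offered at outlet $o$. If $\sigma$ invests at project $i$, let $o(i)$ be the chosen outlet, let $d_i\ge0$ be the subsidy on that investment, and set $c_i=y_{o(i)}-2d_i$. If $\sigma$ quits, set $c_i=0$. Conditional on a project with investment, the principal gets at most $y_{o(i)}-d_i$ under $\sigma$ and at most $-d_i$ under $\sigma'$. Conditional on any other project, she gets at most $0$. Hence
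$$Z\le\kappa\sum_i c_i/m_i. \tag{A.3}$$

When $\sigma$ invests at $i$, the agent's continuation value is $m_i+d_i-y_{o(i)}$. Quitting is worth at least $0$, and investing in $o\in O_i$ is worth at least $m_i-y_o$. So $y_{o(i)}-d_i\le\min\{m_i,y_o\}$, which implies
$$c_i\le m_i,\qquad c_i\le y_o\ \text{ for all }o\in O_i,\qquad y_{o(i)}\le2m_i-c_i.$$

Call $i$ *good* if $c_i>m_i/N$. In the sum in (A.3), each good project contributes at most $1$, and all the others together contribute at most $1$. So there are at least $Z/\kappa-1$ good projects. If $i<j$ are good and $o\in O_i$, then
$$y_{o(j)}<2m_j\le m_i/N<c_i\le y_o.$$
Thus $o(j)\notin O_i$, and the pairs $(i,o(i))$ over good $i$ form a ladder. $\square$

**Proof of Proposition 5.1** Use a single outlet, so that $|\mathcal S|=N+3$. Every ladder has length at most one, so every Markovian scheme has $Z\le2\kappa$.

At project $i$, the three courses of play give $\theta m_i$, $m_i-1$ and $m_i-1+\theta$ under the reward $r_A+\theta\ell$. For $\theta\in[0,1]$, the first is largest. Hence $U_\theta=\theta N\kappa$ and $\Gamma=N\kappa$. By (3.1),
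$$\mathrm{OPT}(\kappa/4)=\kappa\big(\sqrt N-\tfrac12\big)^2\ge N\kappa/4,\qquad \mathrm{OPT}(2)=0.$$
By (4.3), the ratchet that is optimal for $\kappa/4$ has score at least $N\kappa/4$. This gives the factor $N/8$. Averaging over the two tolerances, every Markovian scheme has regret at least
$$\tfrac12\Big(\kappa\big(\sqrt N-\tfrac12\big)^2-2\kappa\Big)=\big(\tfrac12-o(1)\big)\Gamma.\qquad\square$$

**Proof of Theorem 5.2** We use the theorem of Zuckerman (2007), applied to complement graphs: for every $\gamma'>0$, it is NP-hard to approximate a maximum independent set in an $n$-vertex graph within a factor $n^{1-\gamma'}$.

Let $(V,E)$ be a graph with $n$ vertices and independence number $\alpha$, and put $k=\lceil4/\gamma\rceil$. Call $x,x'\in V^k$ *adjacent* if $\{x_l,x'_l\}\in E$ for some coordinate $l$. Index both the projects, in any order, and the outlets by $V^k$. Let $O_x$ consist of $x$ and all tuples adjacent to $x$. Then $N=n^k$ and $|\mathcal S|=2N+2\le4N$, and the instance has polynomial length.

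*A large independent set gives a good scheme.* Let $I$ be an independent set of size $\alpha$. Pay $1-m_x/2$ for delivery at each outlet $x\in I^k$, and pay nothing else. The principal's payoff is nonnegative on every trajectory, so $G_{\Delta r}(2)\ge0$.

At a project $x\in I^k$, the only subsidized outlet available is $x$. Investing and delivering there gives each party $m_x/2$, and every other course of play gives the agent at most $0$. Let $e_x$ be the conditional probability that the agent takes another course. Its total shortfall is at least $\frac\kappa2\sum_{x\in I^k}e_x$, while the principal receives at least $\frac\kappa2\sum_{x\in I^k}(1-e_x)$. Hence
$$Z\ge\kappa\alpha^k/2-\kappa/4\ge\kappa\alpha^k/4.$$

*A long ladder gives a large independent set.* Take a ladder of length $r$. Label each of its pairs $(x,o)$ with $o\ne x$ by $(l,x_l)$, where $l$ is a coordinate with $\{x_l,o_l\}\in E$. If a later pair $(x',o')$ had the same label, then $o'_l$ would be a neighbor of $x'_l=x_l$. This would put $o'$ in $O_x$, which a ladder forbids. So at most $kn$ pairs have $o\ne x$.

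The remaining pairs have the form $(x,x)$, and their tuples are pairwise nonadjacent. Each coordinate projection of these tuples is therefore an independent set. Let $J$ be the largest projection, or a single vertex if there are no such tuples. Then $r\le|J|^k+kn$.

*Conclusion.* An $|\mathcal S|^{1-\gamma}$-approximation returns a Markovian scheme with $Z\ge\kappa\alpha^k/(16N^{1-\gamma})$. By Lemma A.1 and the preceding step, we can compute a nonempty independent set $J$ with
$$\alpha^k\le16N^{1-\gamma}\big(|J|^k+kn+1\big)\le16(kn+2)\,n^{k(1-\gamma)}|J|^k.$$
Since $1/k\le\gamma/4$, taking $k$-th roots gives $\alpha/|J|\le n^{1-\gamma/2}$ for all sufficiently large $n$. Smaller graphs are solved by enumeration. Zuckerman's theorem with $\gamma'=\gamma/2$ completes the proof. $\square$
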